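# Beyond Pure Competition: A Dichotomy of Valuations for Welfare Maximization with a Prior Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the utility-driven independent cascade (UIC) model, competing items spread through a network and users adopt the bundles they like best. Banerjee, Chen and Lakshmanan showed that social welfare has no constant approximation, unless P = NP, when some items are already seeded. They obtained the ratio $1-1/e-\varepsilon$ for one new item that is superior to the rest, provided that competition is pure. We determine how far that guarantee extends.

Fix any monotone submodular valuation on a set of goods. Let prices be part of the input, and allow a good to be offered at more than one price. For a superior new item, the best ratio is $1-1/e$ if the valuation is *near-matroidal*. For an arbitrary new item, it is $(e-1)/(2e-1)$ if the valuation is *matroidal*. In each case, every other valuation makes it NP-hard to reach even $n^{-1+\varepsilon}$ on $n$-node networks. For several new items under a fixed matroidal valuation, the best ratio is $\Theta(1/c)$, where $c$ is the largest cocircuit size of the matroid on the items. The algorithms allow finitely supported noise smaller than the prices. The lower bounds need no noise.

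## 1. Introduction

A network host who launches a campaign usually does so on top of campaigns that are already running. Banerjee, Chen and Lakshmanan [4] formalized this as the CWelMax problem. Some items have fixed seeds, and the host seeds the others so as to maximize the users' total expected utility. The difficulty is *item blocking*: a user who adopts one item may reject a better one later, and so fail to pass it on.

They proved that one four-item construction rules out constant ratios. Their algorithm SeqGRD has a ratio that degrades with the spread of the utilities, and the guarantee of MaxGRD needs an empty prior allocation. Only SupGRD has a utility-independent guarantee with a prior allocation. It requires a single new item, superiority of that item, and pure competition, under which nobody adopts two items.

Partial competition is a main reason to use the UIC model, so it is natural to ask which kinds of it can be handled. We answer this for every valuation.

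Call a set of goods *additive* if its value is the sum of the values of its members. Call a minimal non-additive set a *clash*. A member of a clash *survives* if it has positive marginal value given the other members. A valuation is **near-matroidal** if its additive sets form a matroid and every clash has at most one survivor. It is **matroidal** if, in addition, no clash has a survivor.

With $\alpha=1-1/e$, the best polynomial-time ratios are as follows. "Hard" means NP-hard to approximate within $n^{-1+\varepsilon}$ for every $\varepsilon>0$.

| Valuation | One superior new item | One arbitrary new item | Several new items |
|---|---|---|---|
| Matroidal | $\alpha$ | $\frac{e-1}{2e-1}\approx0.387$ | $\Theta(1/c)$ |
| Near-matroidal, not matroidal | $\alpha$ | hard | hard |
| Any other | hard | hard | hard |

Each entry holds for every valuation in its row. Prices are part of the input, and the one-item lower bounds use up to two offers of a good. In the top right entry the items are fixed, and $c$ is the largest cocircuit size of their matroid. The conventions on noise and ties are in §3.

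Our contributions are these:

- We describe the diffusion under near-matroidal valuations. Apart from upgrades within one class of substitutes per matroid component, each user adopts the greedy basis in order of distance (§4.1).
- We prove all the "hard" entries (§4.2). One such valuation is the mildly competitive configuration C3 of [4], in which two goods are worth $4$ and $4.9$ alone and $8.7$ together. With two suitably priced offers of each good, it is hard even for a superior item.
- We prove the remaining lower bounds through a single reduction (§4.3).
- We give matching algorithms (§5). The ratio in the top right entry lies between $\alpha/(ec)$ and $\alpha/c$, and neither constant can be improved.

Section 2 reviews earlier work, §3 fixes the model, and §6 concludes. The results are worst-case theorems, and we report no experiments.

## 2. Background & Related Work

**One-item influence maximization.** Kempe, Kleinberg and Tardos [11] obtained the ratio $\alpha-\varepsilon$ from the greedy algorithm for monotone submodular functions [13]. They also proved $n^{1-\varepsilon}$ hardness for non-submodular activation rules by placing many nodes behind a set cover instance. Our §4.2 follows that outline, but must build the required conjunction from an arbitrary given submodular valuation.

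**Competing items.** Bharathi et al. [5] and Carnes et al. [6] approximated the spread of a follower when each user adopts one item. Chen and Zhang [7] characterized submodularity in the two-item Com-IC model of Lu et al. [12]. Tong et al. [15] proved hardness, under the Exponential Time Hypothesis, for a new cascade among several existing ones when nodes have general activation functions. These works count adoptions rather than utility.

**Social welfare.** The UIC model was introduced for complementary items in [3]. The closest work is [4]. The idea that a new item can block a blocker, and so release a valuable third item, comes from its hardness proof. Our Lemma 7 extends its monotonicity and submodularity lemmas for SupGRD. We know of no earlier classification of the valuations.

**Techniques borrowed.** We use Feige's coverage gap [9] in the form stated by Ezra, Feldman and Schlesinger [8]; see also [10]. Keeping each item with a small probability to avoid interference is familiar from pricing and assortment optimization [2, 16]. The averaging over scales in Theorem 2(d) is in the spirit of constructions of acyclic digraphs with no large directed cut [1]. Standard matroid facts can be found in [14].

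## 3. The UIC Model over a Fixed Valuation

**Goods and items.** A *valuation* is a rational-valued monotone submodular function $\mathcal V$ on a nonempty finite set $\Gamma$ of goods, with $\mathcal V(\emptyset)=0$ and $\mathcal V(g)>0$ for each good $g$. We write $X+g$ for $X\cup\{g\}$ and $\mathcal V(g\mid X)$ for $\mathcal V(X+g)-\mathcal V(X)$.

An instance *over $\mathcal V$* has $m$ items, each offering one good at a positive price. The value of an itemset, also written $\mathcal V$, is the value of the set of goods it offers. This function is again monotone and submodular, so these are ordinary instances in the sense of [4].

Each item has an independent zero-mean noise term, shared by all users. Let $\pi_i$ be the price of item $i$ minus its noise. The utility of an itemset and the stand-alone utility of an item are
$$\mathcal U(X)=\mathcal V(X)-\sum_{i\in X}\pi_i,\qquad w_i=\mathcal V(i)-\pi_i .$$
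We assume that each noise distribution has an explicitly listed finite support and that $\pi_i>0$ always. Ties between bundles are broken by a fixed infinitesimal perturbation of the prices. An item $z$ is *superior* if $w_z>w_i$ for all $i\ne z$ under every outcome of the noise.

**Diffusion.** Each edge of a directed $n$-node network is live independently with a given probability. A *world* fixes the live edges and the noise. At time $0$, a node desires the items seeded at it. An item adopted at time $t$ enters the desire sets of all live out-neighbors at time $t+1$. At each time, a node holds the best subset of its desire set that contains everything it held before.

By submodularity, an item with negative marginal utility given a node's holdings is never adopted there afterwards. In particular, in a fixed world we may delete all items with $w_i<0$.

**Problem 1 (CWelMax [4]).** The items are split into *prior* items $I_1$, whose seeds are fixed, and *new* items $I_2$. Choose at most $b_i$ seeds for each new item $i$ so as to maximize $\rho$, the expected total utility of the nodes at the end of the diffusion.

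**The two classes.** Subsets of additive sets are additive. For a clash $C$, let $d(C)=\sum_{g\in C}\mathcal V(g)-\mathcal V(C)>0$. Then
$$\mathcal V(g\mid C-g)=\mathcal V(g)-d(C)\qquad(g\in C).\tag{1}$$
So survivors have value above $d(C)$, and all other members have value exactly $d(C)$.

Two offers of one good form a clash with no survivor. Hence both classes are preserved when we pass from goods to items. We write $M$ for the matroid of additive itemsets, $r$ for its rank and $\mathrm{cl}$ for its closure. Its circuits are the clashes. A *cocircuit* is the complement of a hyperplane.

The rank function of any loopless matroid is matroidal. Pure competition behaves like the rank-one case. Unit-demand valuations $\mathcal V(X)=\max_{g\in X}\mathcal V(g)$, such as those of configurations C1 and C2 in [4], are near-matroidal. They are matroidal only when all values agree.

## 4. Properties of UIC

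### 4.1 Adoption under near-matroidal valuations

Let $\mathcal V$ be near-matroidal. Within a connected component of $M$, let $\lambda$ be the smallest value of an item. Call an item *light* if its value is $\lambda$, and *heavy* otherwise. For nonempty $X$, put $\ell(X)=\max_{i\in X}\mathcal V(i)$.

**Lemma 1.** *The valuation is the sum of its restrictions to the components of $M$. Within a component, the heavy items are pairwise parallel, and*
$$\mathcal V(X)=\lambda\, r(X)+\ell(X)-\lambda\qquad(X\neq\emptyset).\tag{2}$$
*If $\mathcal V$ is matroidal, there are no heavy items.*

*Proof.* Choose a basis $B$ of an itemset $X$ greedily by value. Each member of $X\setminus B$ has minimum value in its fundamental circuit. By (1) it is not a survivor, so it has zero marginal value given $B$. Thus $\mathcal V(X)=\sum_{i\in B}\mathcal V(i)$. This proves the first assertion, and it gives (2) once the heavy items are known to be parallel.

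By (1), a circuit containing a light item contains at most one heavy item. Suppose two heavy items of a component are not parallel. They lie on a common circuit $C$, which has at least three members, all heavy.

A circuit through a member of $C$ and a light item consists of that member and an independent set of light items. So there is a minimal independent set $Y$ of light items with $r(C\cup Y)<r(C)+|Y|$.

For each $x\in C$, the set $(C-x)\cup Y$ is dependent. A circuit inside it meets both $C-x$ and $Y$. It therefore contains exactly one member of $C-x$, and that member lies in $\mathrm{cl}(Y)$. Since $x$ was arbitrary, $\mathrm{cl}(Y)$ contains two members $g,h$ of $C$. For $y\in Y$, minimality shows that $(Y-y)+g+h$ is independent. This set has $|Y|+1$ members and lies in $\mathrm{cl}(Y)$, a contradiction.

If $\mathcal V$ is matroidal, values are constant on each circuit by (1), and hence on each component. ∎

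Different components therefore diffuse independently. For the next two lemmas, fix a world and a component.

**Lemma 2.** *A node that holds $X$ and has desire set $D$ adds exactly the following items.*

1. *The items kept by scanning $D$ in decreasing order of $w_i$, where an item is kept if it is not spanned by $X$ and the items kept earlier.*
2. *The item of $D\cap\mathrm{cl}(X)$ with the largest $w_i$, provided that $w_i>\ell(X)$.*

An item added by the second rule is called an *upgrade*. It is necessarily heavy.

*Proof.* Since $\pi_i>0$, no added item has zero marginal value given the rest of the new holdings. By (2), no added light item is spanned by the rest, and at most one heavy item is added. As the heavy items are parallel, either none or all of them lie in $\mathrm{cl}(X)$.

If none does, the added set is independent in $M/X$. Every such set increases the utility by the sum of its $w_i$, so the greedy scan finds the best one. The second rule adds nothing, since a light item has $w_i<\lambda$.

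If all do, the same reasoning applies to the added light items. Independently of them, a heavy item $i$ adds $\max\{\mathcal V(i)-\ell(X),0\}-\pi_i$. This is positive exactly when $w_i>\ell(X)$, and it then equals $w_i-\ell(X)$. ∎

Let $d_v(i)$ be the live distance from the seeds of item $i$ to node $v$, ignoring all blocking. Order the items at finite distance by increasing $d_v(i)$, and then by decreasing $w_i$. Write $\prec_v$ for this order. Call such an item *basic at $v$* if it is not spanned by its predecessors.

**Lemma 3.** *The items that $v$ adds by the first rule at time $t$ are exactly its basic items at distance $t$. Under a matroidal valuation, $v$ ends with exactly its basic items, and its utility is the sum of their $w_i$.*

*Proof.* We use induction on $t$. Upgrades do not enlarge the closure of a node's holdings. So the holdings of $v$ before time $t$ have the same closure as $\{i:d_v(i)<t\}$. Its desire set at time $t$ contains only items with $d_v(i)\le t$. Removing rejected elements does not change a greedy scan, so it suffices to show that $v$ desires every basic item $i$ at distance $t$.

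This is clear for $t=0$. Otherwise let $u$ precede $v$ on a shortest live path from the seeds of $i$. For every item $j$ we have $d_v(j)\le d_u(j)+1$, so $j\prec_u i$ implies $j\prec_v i$. Hence $i$ is basic at $u$, and $u$ adopted it at time $t-1$.

The last assertion holds because a matroidal valuation permits no upgrades. ∎

### 4.2 Inapproximability outside the two classes

We first show that every non-matroidal valuation contains a switch. One good $g$ can shut out a good $h$, which would otherwise shut out a good $h'$.

**Lemma 4.** *If $\mathcal V$ is not matroidal, there are a set of goods $T$ and goods $g,h,h'\notin T$, with $g\notin\{h,h'\}$, such that $T+g$ and $T+h$ are additive and*
$$\mathcal V(h\mid T+g)<\mathcal V(h),\qquad \mathcal V(h'\mid T+h)<\mathcal V(h'\mid T+g).\tag{3}$$
*If $\mathcal V$ is not near-matroidal, we can also ensure that*
$$\mathcal V(h')-\mathcal V(h'\mid T+g)<\mathcal V(g).\tag{4}$$

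*Proof.* Suppose the additive sets do not form a matroid. Choose additive sets $X,Y$ with $|X|<|Y|$ such that no member of $Y\setminus X$ extends $X$, and with $|X\setminus Y|$ minimum. There is some $h\in X\setminus Y$. Put $T=X-h$.

By minimality, $T$ extends by some $g\in Y\setminus X$, and $T+g$ extends by another $h'\in Y\setminus X$. So $T+h$ and $T+g+h'$ are additive, whereas $T+h+g$ and $T+h+h'$ are not. This gives (3), and the left side of (4) is zero.

Otherwise, take a clash $C$ with as many survivors as possible. Let $h=h'$ be a survivor, and let $g$ be another member, a survivor if possible. Put $T=C-g-h$. Then (3) follows from (1). Inequality (4) reads $d(C)<\mathcal V(g)$, which holds if $g$ survives. ∎

**Theorem 1.** *Fix a valuation $\mathcal V$ that is not matroidal, and $\varepsilon>0$. CWelMax over $\mathcal V$ with one new item is NP-hard to approximate within $n^{-1+\varepsilon}$. If $\mathcal V$ is not near-matroidal, this holds even when the new item is superior. The instances have no noise, at most two items per good, and an acyclic network with all edge probabilities $1$.*

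*Proof.* We reduce from Set Cover. The question is whether $k$ of the given sets cover the elements $1,\dots,q$. We may assume that each element lies in some set and that there are at least $k$ sets. Let $K$ be a large integer, chosen below.

**Items and prices.** Take $T,g,h,h'$ from Lemma 4. There is one item for each good of $T$, and we call this itemset $T$ as well. There are four more items:

- the new item $z$ and a filter $f$, both offering $g$;
- a blocker $x$ offering $h$;
- a valuable item $y$ offering $h'$.

Price $x$, $f$ and the items of $T$ so that each has stand-alone utility $1/K$. Give $y$ a constant price strictly between $\mathcal V(h'\mid T+h)$ and $\mathcal V(h'\mid T+g)$. Give $z$ a constant utility $w_z\in(0,\mathcal V(g))$. If (4) holds, a price for $y$ near the upper end gives $w_y<\mathcal V(g)$, and we take $w_z>w_y$. Then $z$ is superior for large $K$.

For large $K$, (3) gives a constant $\Delta>0$ such that
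$$\mathcal U(x\mid T+z)<0,\qquad \mathcal U(y\mid T+x)<0,\qquad \mathcal U(y\mid T+z)=\Delta .\tag{5}$$
The first and third relations also hold with $f$ in place of $z$. A node holding $f$ never adopts $z$.

**The network.** Take a directed path $p_0,p_1,\dots,p_{3q}$, and call $p_{3j}$ the *gate* of element $j$. For each set, add a node with edges to the gates of its elements. For each gate, add a private path of length two that ends at it. Finally add $K$ *leaves*, each with an edge from $p_{3q}$. Let $n_0$ be the number of nodes other than leaves.

**Seeds and budget.** Seed $y$ at $p_0$, the items $T$ at every gate, $x$ at the start of every private path, and $T+f$ at every leaf. The budget of $z$ is $k$.

**Claim 1.** *If $k$ sets cover all elements, the optimum is at least $K\Delta$.*

Seed $z$ at these sets. Every gate adopts $T$ at time $0$ and $z$ at time $1$. By (5), it rejects $x$ and adopts $y$ when $y$ arrives. An unseeded node with a single in-neighbor repeats that neighbor's adoptions one step later. So $y$ travels along the whole path, and every leaf gains $\Delta$.

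**Claim 2.** *Otherwise the optimum is $O(n_0)$.*

A set node reaches only its own elements' gates within two steps. Every other node reaches at most one gate within two steps. If every gate had a seed of $z$ within two steps, we could replace the seeds by at most $k$ sets covering all elements.

So some gate has no such seed. It adopts $T$ at time $0$ and $x$ at time $2$, before $z$ or $y$ can arrive. By (5) it never adopts $y$, so $y$ reaches no leaf. Each leaf not seeded with $z$ keeps $T+f$ and has utility at most $|\Gamma|/K$. At most $n_0+k$ other nodes remain, each with utility at most $\mathcal V(\Gamma)$. This proves the claim.

Taking $K$ to be a sufficiently large constant multiple of $n_0^{\lceil 2/\varepsilon\rceil}$ gives the stated gap. ∎

The exponent is optimal. Seeding $z$ anywhere earns at least $\max_i\mathbb E[w_i^+]$ over the seeded items, where $w^+=\max\{w,0\}$. The optimum is at most $nm$ times this, and $m$ is constant in the reduction.

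### 4.3 Lower bounds for matroidal valuations

Under a matroidal valuation, Lemma 3 shows that a new item can never release a prior item. It can still displace one. We now construct instances in which every useful seed set causes nearly as much displacement as possible. The starting point is the following result.

**Proposition 1 ([9]; [8, Proposition 3.2]).** *For every $\gamma\in(0,1/e)$ and $\beta_0>1$, given a set system and an integer $k_0$, it is NP-hard to distinguish these cases.*

- *YES: some $k_0$ sets cover all elements.*
- *NO: for every $\beta\le\beta_0$, any $\beta k_0$ sets cover at most a fraction $1-e^{-\beta}+\gamma$ of the elements.*

We take $e^{-\beta_0}\le\gamma$, so that the NO bound holds for all $\beta$.

**Lemma 5.** *For every $\delta\in(0,1/4)$ there is a $\gamma$ with the following property. From an instance of Proposition 1 and an integer $N$ in unary, one can construct in polynomial time a set of candidates, sets $\Omega$ and $\Lambda$, and an integer $k$. Each candidate "covers" a subset of $\Omega$ and "spills on" a subset of $\Lambda$, both of density at most $1/N$. Moreover:*

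- *YES: some family of at most $k$ candidates covers $\Omega$ and spills on at most a fraction $\delta$ of $\Lambda$.*
- *NO: any family of at most $k$ candidates covers at most a fraction $\alpha+\delta$ of $\Omega$. Any family that covers at least a fraction $\delta$ of $\Omega$ spills on at least a fraction $1-\delta$ of $\Lambda$.*

*Proof.* Put $L=4/\delta^2$ and $\gamma=e^{-L}/2\le\delta/2$. Choose $t$ with $(1-\gamma)^t<\delta/2$. Let the given system be $\mathcal S_0$, on the ground set $\Omega_0$.

Let $\mathcal H$ be a polynomial-size uniform sample space of subfamilies of $\mathcal S_0$, in which sets are included pairwise independently with a common probability in $[\delta/(2k_0),\delta/k_0]$. Affine hashing over a finite field provides one. Define
$$\Omega=[tN]\times\Omega_0^t\times\Omega_0,\qquad\Lambda=[tN]^t\times\mathcal H,\qquad k=tN|\Omega_0|^tk_0 .$$

A candidate is a tuple $(p,x,s_0,s_1,\dots,s_t)$ with $p\in[tN]$, $x\in\Omega_0^t$, all $s_j\in\mathcal S_0$, and $x_j\in s_j$ for $1\le j\le t$. It covers $\{p\}\times\{x\}\times s_0$. It spills on $(p_1,\dots,p_t,H)$ if $p\in\{p_1,\dots,p_t\}$ and $H$ contains one of $s_1,\dots,s_t$. Both densities are at most $1/N$.

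In the YES case, let $F$ be a cover by $k_0$ sets. For each $(p,x)$, choose suitable $s_1,\dots,s_t\in F$ and let $s_0$ range over $F$. These candidates cover $\Omega$. They spill only where $H$ meets $F$, which has probability at most $\delta$.

In the NO case, $\Omega$ is a disjoint union of copies of $\Omega_0$, and $k$ candidates supply $k_0$ sets per copy on average. Concavity of $1-e^{-\beta}$ bounds their coverage by $\alpha+\gamma$.

Now suppose a family covers at least a fraction $\delta$. Call $p$ *busy* if at least a fraction $\delta/2$ of the tuples $x$ occur with $p$ in the family. At least a fraction $\delta/2$ of the indices are busy.

For busy $p$, let $F_p$ consist of the sets used as $s_1,\dots,s_t$ by its candidates. If $F_p$ covers a fraction $\phi$ of $\Omega_0$, then $\phi^t\ge\delta/2$. Hence $\phi>1-\gamma=1-e^{-L}+\gamma$, and so $|F_p|>Lk_0$. The mean of $|H\cap F_p|$ is then at least $2/\delta$. By Chebyshev's inequality, $H$ misses $F_p$ with probability at most $\delta/2$.

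Finally, $p_1,\dots,p_t$ include no busy index with probability at most $(1-\delta/2)^t<\delta/2$. The family therefore spills on at least a fraction $1-\delta$ of $\Lambda$. ∎

Fix items $1,\dots,m$ with a matroidal valuation, and a split into $I_1$ and $I_2$. A *test* is a triple $(i,T,B)$ such that $T\subseteq I_1$, $B\subseteq I_2$, all members of $T\cup B$ have index larger than $i$, and $i\notin\mathrm{cl}(T)$. It stands for users who start with $T$ and could adopt $i$, unless items of $B$ arrive first.

For a distribution $\mu$ on tests and a set $A\subseteq I_2$, define
$$\mathrm{val}(A)=\mathbb E_{(i,T,B)\sim\mu}\Big[a_i(A)\cdot\mathbf 1\{i\notin\mathrm{cl}(T\cup(A\cap B))\}\Big],$$
where $a_i(A)$ is $1$ for $i\in I_1$, is $\alpha$ for $i\in A$, and is $0$ otherwise.

**Lemma 6.** *For every fixed $\mu$ and $\varepsilon>0$, CWelMax on these items is NP-hard to approximate within $\max_A\mathrm{val}(A)+\varepsilon$. This holds with suitable fixed prices, no noise, and acyclic networks with all edge probabilities $1$.*

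*Proof.* By continuity we may assume that $\mu$ is rational. Let $\delta$ be the reciprocal of a large integer, and put $K=2/\delta$.

**Prices.** Rescale so that every item has value at least $1$, and set the prices so that $w_i=\delta^i$. No node can have utility above $1$.

**Layers and budgets.** Process the new items $j$ in increasing order. Apply Lemma 5, always to the same input instance, with
$$N_j=\delta^{-m-1}\Big(1+\sum_{h\in I_2,\ h<j}b_h\Big).$$
This gives $\Omega_j$, $\Lambda_j$ and an integer, which we take as the budget $b_j$. Its candidates become nodes without in-edges, and form *layer $j$*. All sizes are polynomial because $m$ is fixed.

**The network and prior seeds.** For each test $\tau=(i,T,B)$, create $W\mu(\tau)\delta^{-i}$ disjoint directed paths $v_0,\dots,v_{K-1}$. Each path has an address. It consists of a point $\xi_j\in\Lambda_j$ for every $j\in B$ and, if $i$ is new, a point $\omega\in\Omega_i$. All addresses occur equally often.

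Choose a polynomially bounded $W$ that makes these counts integers, with $\delta W$ at least the total budget plus the number of candidates. On each path:

- seed $T$ at $v_2$;
- for each $j\in B$, add edges to $v_2$ from the candidates of layer $j$ that spill on $\xi_j$;
- if $i$ is prior, seed it at $v_0$;
- if $i$ is new, add edges to $v_1$ from the candidates of layer $i$ that cover $\omega$.

We measure welfare in units of $WK$.

**Claim 3.** *In the YES case, the optimum is at least $(1-m\delta)(1-\delta)$.*

Seed each new item at the family of Lemma 5 in its own layer. For each test, at most a fraction $m\delta$ of the paths have an edge into $v_2$ from a seeded candidate. On the other paths, exactly the items $T+i$ are at finite distance from $v_2,\dots,v_{K-1}$. These nodes adopt $i$ by Lemma 3.

**Claim 4.** *In the NO case, the optimum is at most $\max_A\mathrm{val}(A)+(2m+4)\delta$.*

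Fix an allocation. Let $A$ consist of the new items $j$ whose seeds in layer $j$ cover at least a fraction $\delta$ of $\Omega_j$.

The candidates, together with the paths that contain a new seed, contribute at most $\delta$. Next consider the paths that have an edge from a candidate in some layer $j$ seeded with an item $h<j$. By the choice of $N_j$, they form at most a fraction $m\delta^{m+1}$ of the paths of each test. There are at most $W\delta^{-m}$ paths in all, so these contribute at most $m\delta$.

A remaining path of a test $(i,T,B)$ is reached only by items with index at least $i$. The items after $i$ give each node at most $2\delta^{i+1}$, for a total contribution of at most $2\delta$. Adoptions of $i$ at $v_0$ and $v_1$ contribute at most $\delta$. All other adoptions of $i$ on the path require that $v_2$ adopt it.

If $i$ is new, it reaches $v_2$ only when its seeds in layer $i$ cover $\omega$. So, whether $i$ is new or prior, the remaining paths on which $v_2$ adopts $i$ form at most a fraction $a_i(A)+\delta$ of the paths of the test.

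Also $d_{v_2}(i)\ge2$ on every remaining path, while $T$ is at distance $0$. On all but a fraction $m\delta$ of the paths, every item of $A\cap B$ is at distance at most $1$. So if $i\in\mathrm{cl}(T\cup(A\cap B))$, Lemma 3 improves the bound to $m\delta$.

These adoptions therefore contribute at most $\mathrm{val}(A)+m\delta$, which proves the claim. The lemma follows by taking $\delta$ small. ∎

Put $\kappa_c=\max_{0\le p\le1}p(1-p)^{c-1}$. The maximum is attained at $p=1/c$. We have $\kappa_c\ge1/(ec)$, and $c\kappa_c\to1/e$.

**Theorem 2.** *Let prices be part of the input, and let $\varepsilon>0$. It is NP-hard to achieve each of the following ratios.*

*(a) $\alpha+\varepsilon$ for one superior new item, over any valuation.*

*(b) $\frac{e-1}{2e-1}+\varepsilon$ for one new item, over any valuation, if a good may be offered twice.*

*(c) $\alpha/c+\varepsilon$, for any fixed items with a matroidal valuation of largest cocircuit size $c$, and a suitable split into prior and new items.*

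*(d) $(1+\varepsilon)\alpha/(ec)$, for certain such items and splits, with $c$ arbitrarily large.*

*Proof.* We apply Lemma 6 in each case.

(a) Use a single item and the test $(1,\emptyset,\emptyset)$.

(b) Let a prior item $1$ and a new item $2$ offer the same good. Use $(1,\emptyset,\{2\})$ with probability $\alpha/(1+\alpha)$, and $(2,\emptyset,\emptyset)$ otherwise. Both choices of $A$ have value $\alpha/(1+\alpha)=(e-1)/(2e-1)$.

(c) Let $I_2$ be a cocircuit of size $c$, and number its items first. Choose $i\in I_2$ uniformly and use $(i,I_1,\{j\in I_2:j>i\})$. The hyperplane $I_1$ together with any new item spans everything. So only the last item of $A$ can contribute, and $\mathrm{val}(A)\le\alpha/c$.

(d) Take integers $q,a,D,h$ with $D^h>q$. There is one class of items for each string in $[D]^h$, containing $a$ new items and one prior item. A set is independent if it has at most one item from each class and at most $D^h-q+1$ items in all. Let $\mathcal V$ be the rank function. The cocircuits are the unions of $q$ classes, so $c=q(a+1)$. Number the new items in lexicographic order of their classes, and put the prior items last.

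To draw a test, choose uniformly a class $x$, a new item $i$ in it, and a level $s\in[h]$. If $x_s<D$, sample $q-1$ classes independently and uniformly from those with prefix $x_1\cdots x_{s-1}(x_s+1)$. Otherwise sample none.

Let $B$ consist of the new items of the sampled classes and the new items after $i$ in class $x$. Choose any $q$ classes that include $x$ and the sampled classes, and let $T$ be the prior items of all other classes. Then $T$ spans a hyperplane that misses $B+i$. So the test contributes only if $i$ is the last item of $A$ in class $x$ and $A$ misses all sampled classes.

Let $p_s$ be the fraction of the classes with prefix $x_1\cdots x_s$ that meet $A$. When $x_s<D$, let $p'_s$ be the same fraction for the prefix $x_1\cdots x_{s-1}(x_s+1)$. Then
$$\mathrm{val}(A)\le\frac{\alpha}{a}\Big(\frac1D+\mathbb E\big[\mathbf 1\{x_s<D\}\,p_s(1-p'_s)^{q-1}\big]\Big),$$
and $p_s(1-p'_s)^{q-1}\le\kappa_q+|p_s-p'_s|$.

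The sequence $p_0,\dots,p_h$ is a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. Averaging over $s$ and applying Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1\{x_s<D\}\,|p_s-p'_s|\big]\le2\,\mathbb E|p_s-p_{s-1}|\le h^{-1/2}.$$
Hence $c\cdot\mathrm{val}(A)\le\alpha(1+1/a)\big(q\kappa_q+q/D+q/\sqrt h\big)$. This is below $(1+\varepsilon)\alpha/e$ if we take $q$ and $a$ large, and then $D$ and $h$ large. ∎

## 5. Approximation Algorithms

**Sampling.** We first replace the expectation by an explicit weighted list of worlds. Discard prior items with no seeds and new items with no budget. Put $Z=\sum_i\mathbb E[w_i^+]$. A node seeded with $i$ has utility at least $w_i^+$, so $Z\le m\cdot\mathrm{OPT}$. No node has utility above $\sum_iw_i^+$, so we may assume that $Z>0$.

Choose an item $i$ with probability $\mathbb E[w_i^+]/Z$. Sample its noise with probabilities reweighted by $w_i^+$, and sample the rest of the world as usual. Give the world weight $Z/\sum_jw_j^+$. The weighted welfare is an unbiased estimate of $\rho$ and lies in $[0,nZ]$.

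There are at most $2^{nm}$ allocations. By Hoeffding's inequality, $\mathrm{poly}(n,m,1/\varepsilon)$ samples estimate all their welfares to within $\frac{\varepsilon}{2}\mathrm{OPT}$ with high probability. The arguments below apply to any weighted list of worlds, so sampling costs only $\varepsilon$ in the ratio. Lemma 2 lets us simulate each world in polynomial time.

### 5.1 A superior item

**Lemma 7.** *Let $\mathcal V$ be near-matroidal, and let the only new item $z$ be superior. In every world, the utility of every node is a monotone submodular function of the seed set $S$ of $z$.*

*Proof.* We may restrict attention to the component of $z$ and assume that $w_z>0$. Call the diffusion with $S=\emptyset$ the *baseline*.

Define the *milestones* $j_1,\dots,j_q$ of a node $v$ as follows. The item $j_1$ is the first item in the baseline order $\prec_v$ that, with its predecessors, spans $z$. It is basic. The items $j_2,\dots,j_q$ are the baseline upgrades at $v$, in time order. If $z$ is never spanned, put $q=0$. By convention, $\mathcal V(j_0)=0$.

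Any upgrade $i$ satisfies $\lambda<w_i\le w_z$. So upgrades occur only if $z$ is heavy, and only at a node whose holdings already span $z$. It follows that the milestones are adopted at increasing times and have increasing values. If $z$ is heavy, every heavy item adopted in the baseline is a milestone. In that case, once $v$ holds a milestone, $\ell$ of its holdings is the value of its latest milestone.

Let $k_v(t)$ be the number of milestones that $v$ adopts before time $t$ in the baseline. Call $v$ *open* at time $t$ if $\mathcal V(j_{k_v(t)})<w_z$. A node that is open at some time is open at all earlier times.

Let $t_v(S)$ be the least length of a live walk $u_0,\dots,u_t=v$ with $u_0\in S$ and each $u_s$ open at time $s$. It is infinite if there is no such walk. Clearly
$$t_v(S)=\min_{u\in S}t_v(\{u\}).\tag{6}$$

**Claim 5.** *Node $v$ behaves as in the baseline before time $t_v(S)$, and adopts $z$ at that time.*

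We use induction on time. Let $t\le t_v(S)$, let $X$ be the holdings of $v$ before time $t$, and put $k=k_v(t)$. There are three cases.

- *$v$ does not desire $z$.* Then $v\notin S$ and no live in-neighbor $u$ has $t_u(S)<t$. So $t<t_v(S)$, and $v$ has its baseline desire set.
- *$v$ desires $z$ and is open.* It was also open when $z$ first arrived, so $t=t_v(S)$. If $k=0$, then $z\notin\mathrm{cl}(X)$, and the first rule of Lemma 2 scans $z$ first and keeps it. If $k\ge1$, then $z$ is heavy and $w_z>\mathcal V(j_k)=\ell(X)$, so the second rule adds it.
- *$v$ desires $z$ and is not open.* Then $t<t_v(S)$, $z\in\mathrm{cl}(X)$ and $w_z\le\mathcal V(j_k)\le\ell(X)$. No upgrade occurs in either diffusion. Moreover $z$ is not a basic item at distance at most $t$. Deleting it from the order therefore leaves the basic items at distance $t$ unchanged, and Lemma 3 shows that $v$ behaves as in the baseline.

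This proves the claim.

Now suppose $t_v(S)$ is finite, and let $k=k_v(t_v(S))$. From that time on, $v$ adopts no upgrade other than possibly $z$, because $\mathcal V(z)>w_i$ for all $i$.

If $k\ge1$, then $z$ is not basic, so the basic items are those of the baseline. If $k=0$, then $z$ is basic, and it precedes $j_1$ if $j_1$ exists. For an item $j$ with baseline predecessors $Q$, the exchange property gives
$$j\in\mathrm{cl}(Q+z)\setminus\mathrm{cl}(Q)\iff z\in\mathrm{cl}(Q+j)\setminus\mathrm{cl}(Q)\iff j=j_1 .$$
So $z$ displaces $j_1$, if it exists, and no other basic item.

In both cases, $v$ ends with its baseline set, with $j_{k+1},\dots,j_q$ replaced by $z$. By the proof of Lemma 2, each basic item $j$ adds $w_j$ to the utility, and each upgrade $j$ adds $w_j$ minus the value of the preceding milestone. Telescoping shows that the gain over the baseline is
$$\Delta_k=w_z-\mathcal V(j_q)+\sum_{s=k+1}^{q}\pi_{j_s}.$$
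This is nonincreasing in $k$. For $k<q$ it is at least $w_z-w_{j_q}>0$. For $k=q$ it is positive because $v$ is open.

The gain is zero when $t_v(S)=\infty$. By (6), the gain from $S$ is thus the maximum of the nonnegative gains from its single nodes. Such a function is monotone and submodular. ∎

**Theorem 3.** *For a near-matroidal valuation and one superior new item, CWelMax has a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation.*

*Proof.* By Lemma 7, the sampled welfare is nonnegative, monotone and submodular. Choosing $b_z$ seeds greedily attains a fraction $\alpha$ of its maximum [13]. ∎

### 5.2 Arbitrary items under a matroidal valuation

Without superiority, welfare need not be monotone. We instead commit to a set $A$ of new items, and count only the adoptions that the other items of $A$ cannot prevent.

Suppose item $i$ is seeded at $S$. Let $Q_v(i,S)$ be the set of prior items that precede $i$ in $\prec_v$. Define
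$$F_{A,i}(S)=\mathbb E\Big[w_i^+\cdot\big|\{v:\ d_v(i)<\infty,\ \ i\notin\mathrm{cl}\big(Q_v(i,S)\cup(A\setminus\{i\})\big)\}\big|\Big].$$
The set $Q_v(i,S)$ can only shrink as $d_v(i)$ decreases. So a node is counted for $S$ exactly when it is counted for some single node of $S$. For new $i$, this makes $F_{A,i}$ a weighted coverage function.

**Algorithm 1.**

1. For each $A\subseteq I_2$, form an allocation as follows. For every $i\in A$, choose $b_i$ seeds greedily for $F_{A,i}$. Leave the other new items unseeded.
2. Return the allocation with the largest sampled welfare.

The running time is polynomial when the number of new items is fixed.

**Theorem 4.** *Let the valuation be matroidal, with largest cocircuit size $c$ on the $m$ items. With high probability, Algorithm 1 has ratio at least*
$$\alpha\cdot\max\{\kappa_c,\ 1/m\}-\varepsilon .$$
*With one new item, its ratio is at least $\frac{e-1}{2e-1}-\varepsilon$.*

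*Proof.* We work with the sampled welfare. Let $S_i^*$ be the seeds of item $i$ in an optimal allocation, including the fixed seeds of prior items. Put $F_i=F_{\emptyset,i}(S_i^*)$. A basic item is not spanned by the prior items before it, so Lemma 3 gives
$$\mathrm{OPT}\le\sum_iF_i .\tag{7}$$

If only the new items in $A$ are seeded, every node counted by $F_{A,i}$ adopts $i$, again by Lemma 3. The greedy guarantee therefore shows that, for every $A$, the returned welfare satisfies
$$\mathrm{ALG}\ \ge\ \sum_{i\in I_1}F_{A,i}(S_i^*)+\alpha\sum_{i\in A}F_{A,i}(S_i^*).\tag{8}$$

Taking $A=\emptyset$ gives $\mathrm{ALG}\ge\sum_{i\in I_1}F_i$. Taking $A=\{i\}$ gives $\mathrm{ALG}\ge\alpha F_i$ for each new item $i$. With (7), these prove the ratio $\alpha/m$. For one new item they give $\mathrm{OPT}\le(1+1/\alpha)\mathrm{ALG}$, which is the ratio $(e-1)/(2e-1)$.

Finally, put each new item in $A$ independently with probability $1/c$. Consider a world and a node $v$ counted by $F_i$. Since $i\notin\mathrm{cl}(Q_v(i,S_i^*))$, some hyperplane contains $Q_v(i,S_i^*)$ and misses $i$. Its complement is a cocircuit containing $i$ and at most $c-1$ other items.

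If $A$ avoids those other items, $v$ is also counted by $F_{A,i}(S_i^*)$. With probability at least $\frac1c(1-\frac1c)^{c-1}=\kappa_c$, this happens and $i\in I_1\cup A$. Averaging (8) over $A$ and using (7) gives $\mathrm{ALG}\ge\alpha\kappa_c\,\mathrm{OPT}$. ∎

Theorems 1–4 establish the table in §1. In rank one we have $c=m$, so the bound $\alpha/c$ of Theorem 2(c) is attained. Theorem 2(d) shows that the constant in $\alpha/(ec)$ is also best possible.

## 6. Conclusions and Future Work

When prices are arbitrary and a good may be offered twice, the pure competition required by SupGRD can be relaxed to near-matroidal valuations and no further. Superiority can also be dropped exactly for matroidal valuations, and the best ratio then falls from $1-1/e$ to $(e-1)/(2e-1)$. Outside these classes, it is NP-hard to beat a single arbitrary seed by a polynomial factor in the worst case.

The classification concerns guarantees that hold for all prices. For a fixed price list, the utility-dependent bound of SeqGRD still applies. Two questions remain open. The first is the classification when each good is offered only once, where the algorithms still apply but Theorem 1 does not. The second is the exact ratio for each individual matroid with several new items, which we determine only within a factor of $e$.
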